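\documentclass[11pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\score}{score}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\bpp}{\ensuremath{\mathrm{BPP}}}
\newcommand{\mes}{\textsc{Equal-Shares}}
\newcommand{\phragmen}{\textsc{Phragm\'en}}
\newcommand{\greedyav}{\textsc{greedyAV}}
\newcommand{\refund}{\textsc{Max-Refund}}
\newcommand{\ck}{\checkmark}

\title{Rivalry-Monotone Priceable Rules for Participatory Budgeting Exist,
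and All of Them Are NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A project in a participatory budgeting election can be promoted in four ways:
by lowering its cost, by gaining approvals, by recruiting voters who approve
only this project, and by asking its supporters to approve nothing else
(rivalry reduction). Under the proportional rules in use, some of these actions
can turn a funded project into a losing one. We determine whether this can be
avoided by priceable rules, a class that includes \mes{} and the standard form
of \phragmen. We give a priceable rule under which none of the four actions
ever backfires. We then prove that \emph{every} priceable rule under which
rivalry reduction never backfires is \np-hard to compute (under Turing
reductions), even for unit costs. Randomization does not help unless
$\np\subseteq\bpp$. Finally, when costs may differ, no rule with this property
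satisfies exact extended justified representation for cost utilities.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In participatory budgeting (PB), residents vote on which projects their city
should pay for. Once the votes are counted, the proposers of losing projects
want to know how far they were from success. Boehmer et al.~\cite{boehmer}
answer by measuring how much of some helpful action a project would have
needed. They consider lowering its cost, adding approvals to existing ballots,
adding voters who approve only this project, and \emph{rivalry reduction}, in
which supporters of the project withdraw their other approvals.

These measures are easy to interpret as long as the actions really do help.
Consider the following election, with seven voters and budget $7$:
\begin{center}
\begin{tabular}{cc|ccccccc}
project & cost & $v_1$ & $v_2$ & $v_3$ & $v_4$ & $v_5$ & $v_6$ & $v_7$\\
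\midrule
$c$ & 5 & \ck & \ck & \ck & \ck & \ck & - & -\\
$d$ & 4 & - & - & - & \ck & \ck & \ck & \ck\\
$e$ & 2 & - & \ck & \ck & - & - & - & -\\
$p$ & 2 & \ck & - & - & - & - & \ck & \ck\\
\bottomrule
\end{tabular}
\end{center}
The \mes{} rule~\cite{ps20,pps21} gives each voter one unit of money and
repeatedly lets the largest group that can afford a project buy it. First
$v_1,\dots,v_5$ buy $c$, and then $v_6$ and $v_7$ buy $p$. Now suppose that
$v_1$ cares mostly about $p$ and approves nothing else. Then $c$ is no longer
affordable, so $v_4,\dots,v_7$ buy $d$, and $v_2,v_3$ buy $e$. Project $p$ has
kept all its supporters and a rival has lost one, yet $p$ is no longer funded.

This also happens in real elections. Boehmer et al.\ found that the chance of
being funded can rise and then fall as more of a project's supporters drop
their other approvals, under each of the three rules in their experiments. With
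\mes{} as the base rule, they found the same for added voters. In such cases a
performance measure only reports the first point at which a project would win.
A proposer who follows the advice and campaigns harder may lose again.

It is natural to hope that a better rule would remove these anomalies while
keeping the main attraction of \mes{} and \phragmen, which is that outcomes are
justified by payments. Voters receive equal amounts of money and pay only for
projects that they approve, and the supporters of a losing project are never
left with more than its cost. This property is called
\emph{priceability}~\cite{ps20,pps21}. We ask whether a priceable rule can be
\emph{monotone}, in the sense that the four actions never hurt the project that
they promote.

\paragraph{Technical Contribution.}
First, we show that it can. Our rule, \refund, chooses the projects and the
payments so as to leave as much money as possible to the voters who get
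everything that they approve. It is priceable and monotone under all four
actions, for arbitrary costs. Our algorithm for it takes time exponential in
the number of projects.

Second, and this is our main result, computational hardness is unavoidable.
Every priceable rule that is monotone under rivalry reduction is \np-hard to
compute, under Turing reductions. This holds already for unit costs, that is,
in approval-based committee elections, and it needs no further axioms. The
result extends to randomized rules, assuming $\np\not\subseteq\bpp$. The other
three actions can be handled in polynomial time. Thus, unless $\p=\np$, the
anomaly in our example occurs under every polynomial-time priceable rule.

Third, for general costs, monotonicity under rivalry reduction is incompatible
with exact extended justified representation (EJR) for cost utilities,
regardless of running time. We do not settle the case of EJR with unit costs,
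or of EJR up to one project.

The main text explains the ideas, and the appendix contains complete proofs.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of Boehmer et al.~\cite{boehmer}. An instance
$E=(P,V,B)$ has a set $P$ of projects with positive rational costs, a set $V$
of $n$ voters, and a budget $B>0$. We write $A(v)$ for the ballot of voter $v$,
$A(p)$ for the set of supporters of project $p$, and
$A(Y)=\bigcup_{p\in Y}A(p)$ for $Y\subseteq P$. An instance has \emph{unit
costs} if all costs are $1$ and $B$ is an integer.

A rule $f$ returns a set $f(E)\subseteq P$ of \emph{funded} projects, of total
cost at most $B$. We do not require rules to be anonymous or neutral. Rules are
deterministic unless we say otherwise. A randomized rule has a property of
outcomes if every outcome that it can return has this property. For both kinds
of rules, $\pi_E(p)$ denotes the probability that $p$ is funded in $E$.

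A \emph{payment} for $W\subseteq P$ with \emph{endowment} $b$ specifies a
nonnegative amount that each voter $v$ pays to each project in $A(v)\cap W$.
No voter may pay more than $b$ in total, and no project may receive more than
its cost. The payment is \emph{complete} if every project in $W$ receives
exactly its cost.

\begin{definition}[\cite{ps20,pps21}]
An outcome $W$ is \emph{priceable} if it has a complete payment with some
endowment $b\ge B/n$ under which, for each $p\notin W$, the voters in $A(p)$
have at most $\cost(p)$ left in total.
\end{definition}

We also use two representation axioms, both for cost utilities.
\begin{description}
\item[PJR+.] For each $p\notin W$ and each nonempty $S\subseteq A(p)$,
\[
\cost\Big(W\cap\bigcup_{v\in S}A(v)\Big)+\cost(p)>|S|\cdot B/n .
\]
For unit costs this is the axiom of Brill and Peters~\cite{bp23}. In general,
it implies proportional justified representation up to any
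project~\cite{bflmp}.
\item[EJR.] Whenever a nonempty group $S$ of voters unanimously approves a set
$T$ of projects and $|S|\cdot B/n\ge\cost(T)$, some $v\in S$ has
$\cost(A(v)\cap W)\ge\cost(T)$. An EJR outcome always exists~\cite{pps21}.
\end{description}

Under \phragmen~\cite{bfjl,los}, all voters earn money at the same constant
rate. A project is \emph{due} when its supporters together hold its cost, with
ties broken by a fixed order. The supporters then spend all their money on it.
We use the standard form of the rule, which stops when a due project does not
fit in the budget or when no approved project remains. Boehmer et al.\ skip
projects that do not fit, which makes no difference for unit costs.

Both \mes{} and \phragmen{} are priceable. For unit costs, so is \mes{}
followed by \phragmen{} on the remaining balances. In each case, the purchases
made by the rule form the required payment.

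\section{The Axioms and How to Satisfy Them}\label{sec:possible}

\begin{table}
\centering\small
\begin{tabular}{llll}
\toprule
outcomes & monotone under & answer & \\
\midrule
priceable & cost, approval, singleton & polynomial-time rule & Prop.~\ref{prop:phragmen}\\
priceable & all four actions & a rule exists & Thm.~\ref{thm:refund}\\
PJR+, size $B$ (unit costs) & approval, singleton, rivalry & a rule exists & Prop.~\ref{prop:committee}\\
priceable (unit costs) & rivalry & every rule is \np-hard & Thm.~\ref{thm:hard}\\
EJR (general costs) & rivalry & no rule exists & Thm.~\ref{thm:ejr}\\
\bottomrule
\end{tabular}
\caption{Overview of the results.}\label{tab:results}
\end{table}

Each of the actions of Boehmer et al.\ gives an axiom.
Table~\ref{tab:results} shows what we prove about them.

\begin{definition}
The four \emph{actions for a project $p$} are:
\begin{enumerate}
\item \emph{cost reduction:} lower $\cost(p)$;
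\item \emph{added approval:} add $p$ to one ballot;
\item \emph{added singleton:} add a voter with ballot $\{p\}$, keeping $B$ fixed;
\item \emph{rivalry reduction:} replace one ballot that contains $p$ by $\{p\}$.
\end{enumerate}
A rule is \emph{monotone} under an action if $\pi_{E'}(p)\ge\pi_E(p)$ whenever
$E'$ arises from $E$ by this action for $p$. A rule that is monotone under
rivalry reduction is \emph{rivalry-monotone}.
\end{definition}

Under a monotone rule, the performance measures are thresholds: any amount of
an action beyond the measured one also suffices. For the measures that use
randomly chosen voters, this follows by applying the action to the voters in a
uniformly random order. In particular, the probability that $p$ is funded after
$\ell$ random supporters drop their other approvals is nondecreasing in $\ell$.
Conversely, a deterministic rule for which all these curves are nondecreasing
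is rivalry-monotone, as one sees by comparing $\ell=0$ with $\ell=1$.

The first three axioms are familiar. The first is the discount monotonicity of
Talmon and Faliszewski~\cite{tf19}. Flanigan et al.~\cite{flanigan} show that
\mes{} and \phragmen{} satisfy it, but that the completion of \mes{} used in
practice does not. The second and third are single-candidate forms of support
monotonicity, studied by S\'anchez-Fern\'andez and Fisteus~\cite{sff}. \mes{}
fails the third~\cite{ls23}. The fourth is an approval analogue of Woodall's
later-no-help and plumping criteria~\cite{woodall}. It concerns the fate of a
project, unlike strategyproofness, which concerns the utility of a voter and
conflicts with proportionality~\cite{peters18}.

\subsection{Three Actions}

If rivalry reduction is set aside, a known rule suffices. We record this for
completeness.

\begin{proposition}\label{prop:phragmen}
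\phragmen{} is priceable, runs in polynomial time, and is monotone under cost
reductions, added approvals, and added singletons.
\end{proposition}

\subsection{All Four Actions}

Rivalry reduction is different because it can upset purchases made before $p$
is considered. Our remedy is to compare whole outcomes, and to give full credit
for a voter who has nothing more to ask for. Call a voter $v$ \emph{content}
with $W$ if $A(v)\subseteq W$.

\begin{definition}
Let $b=B/n$. Given a set $W\subseteq P$ and a payment for $W$ with endowment
$b$, the \emph{credit} of a voter is $b$ if she is content with $W$, and is the
total amount that she pays otherwise. Let $\val(W)$ be the maximum total credit
over all such payments, complete or not, and let
\[
\score(W)=\val(W)-\cost(W).
\]
\refund{} returns a subset of $P$ with the highest score. It breaks ties in
favor of sets with more projects, and then by a fixed lexicographic order.
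\end{definition}

The definition mentions neither the budget constraint nor complete payments.
We will show that the selected set nevertheless has a complete payment. Its
score is then the largest amount that the content voters can keep, which
explains the name. In the modified election from the introduction, \refund{}
selects $\{e,p\}$, and the content voter $v_1$ keeps her unit.

\begin{theorem}\label{thm:refund}
For arbitrary costs, \refund{} returns a set of cost at most $B$ that is
priceable with endowment $B/n$ and satisfies PJR+. The rule is monotone under
all four actions, and it can be computed in time
$2^{|P|}\cdot\mathrm{poly}(|E|)$.
\end{theorem}

The reason for monotonicity is that an action for $p$ never lowers the score of
a set containing $p$, and never raises the score of any other set. Added
singletons are the least obvious case, because a new voter shrinks everybody's
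endowment. However, the old voters lose $B/(n+1)$ in total, and this is exactly
the credit of the new voter in every set containing $p$.

Scoring an outcome by an assignment of voters goes back to
Monroe~\cite{monroe}, and incomplete payments also appear in recent work on the
core~\cite{skowron26}. Dong and Peters~\cite{dp26} use fully satisfied voters
in an axiom for proportionality notions: an acceptable committee must remain
acceptable when voters restrict their ballots to its members. We need the
\emph{choice} among acceptable outcomes to respect such changes, and the credit
for content voters achieves this.

Like \mes, our rule may leave money unspent. For unit costs we can fill all the
seats, if we ask for PJR+ in place of priceability.

\begin{proposition}\label{prop:committee}
On unit-cost instances with $B\le|P|$, the rule that maximizes the score over
sets of exactly $B$ projects, with lexicographic tie-breaking, satisfies PJR+.
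It is monotone under added approvals, added singletons, and rivalry reductions.
\end{proposition}

\section{The Limits of Rivalry Monotonicity}\label{sec:limits}

\subsection{Priceable Rules}

One might hope for a sequential rule with the guarantees of
Theorem~\ref{thm:refund}. The next theorem rules out every efficient
alternative.

\begin{theorem}\label{thm:hard}
Let $f$ be a rule that is priceable on unit-cost instances.
\begin{enumerate}
\item If $f$ is deterministic and rivalry-monotone on these instances, then
deciding whether $f$ funds a given project is \np-hard under polynomial-time
Turing reductions. Nine nonadaptive queries, all with unit costs, suffice.
\item Suppose that $f$ is randomized and that, on these instances, a single
rivalry reduction for a project lowers its funding probability by at most
$1/(10n)$. If $f$ can be sampled in polynomial time, then $\np\subseteq\bpp$.
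\end{enumerate}
\end{theorem}

Results in which axioms force computational hardness go back to Bartholdi,
Tovey, and Trick~\cite{btt}. In mechanism design, truthfulness can make an
otherwise easy approximation problem hard~\cite{pss,dv12}. For committee
elections, Dong~\cite{dong26} recently proved hardness for all rules that
combine Pareto optimality with justified representation (JR)~\cite{aziz}.
Another recent paper~\cite{consistent} does so for consistent rules that meet
weak symmetry and representation conditions. Our theorem assumes neither
efficiency nor consistency. A priceable outcome is easy to find in each single
instance, and the difficulty lies in choosing such outcomes coherently across
instances.

We reduce from approximating the maximum independent set. Our elections contain
two graphs whose vertices are projects. Priceability lets the rule fund an
independent set from one graph or from the other, but not from both. Nothing in
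a single election says which graph it should choose. We show, however, that if
one graph has a much larger independent set, then a rivalry-monotone rule can
prefer the other graph in at most one of three related elections. A majority
vote among the rule's answers then reveals which graph this is.

Together with the previous section, this gives a complete answer for priceable
rules.

\begin{corollary}\label{cor:classification}
Fix any subset of the four actions. There is a priceable rule that is monotone
under these actions. There is such a rule that runs in deterministic polynomial
time if and only if the subset omits rivalry reduction or $\p=\np$.
\end{corollary}

The proof of Theorem~\ref{thm:hard} also works if, in place of priceability,
outcomes satisfy JR and have a complete payment with endowment $B/n$. Some such
condition is needed: for unit costs, funding the $B$ most approved projects is
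both fast and rivalry-monotone.

\subsection{Extended Justified Representation}

For EJR the obstacle is not computational. Oh and Peters~\cite{oh} showed that
JR is incompatible with keeping the other winners in place when a winner
resigns. Rivalry reduction protects only the promoted project, and by
Theorem~\ref{thm:refund} it is compatible with JR. It is not compatible with
EJR.

\begin{theorem}\label{thm:ejr}
When costs may differ, no deterministic or randomized rule satisfies EJR for
cost utilities and is rivalry-monotone. This holds already for $56$ voters and
$10$ projects.
\end{theorem}

The proof gives two elections, in each of which EJR forces one particular
project to be funded. Rivalry reductions for these projects turn both elections
into the same third one, where EJR does not allow the two projects to be funded
together.

\section{Future Work}\label{sec:future}

Theorem~\ref{thm:hard} uses the requirement that projects are paid for by their
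own supporters. We do not know whether a polynomial-time rule can combine
rivalry monotonicity with JR or PJR+ alone. Theorem~\ref{thm:ejr} uses unequal
costs and the exact form of EJR, so the cases of unit costs and of EJR up to one
project remain open. Finally, we have not tested \refund{} on data. It would be
useful to learn how much of the budget it spends in real elections, and how
quickly integer programming can compute it there.

\begin{thebibliography}{99}\small
\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof
verification and the hardness of approximation problems. \emph{J.\ ACM}, 45(3),
1998.
\bibitem{aziz} H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and
T.~Walsh. Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2), 2017.
\bibitem{btt} J.~Bartholdi, C.~Tovey, and M.~Trick. Voting schemes for which it
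can be difficult to tell who won the election. \emph{Social Choice and
Welfare}, 6(2), 1989.
\bibitem{boehmer} N.~Boehmer, P.~Faliszewski, {\L}.~Janeczko, D.~Peters,
G.~Pierczy\'nski, \v{S}.~Schierreich, P.~Skowron, and S.~Szufa. Evaluation of
project performance in participatory budgeting. arXiv:2312.14723, 2023.
\bibitem{bflmp} M.~Brill, S.~Forster, M.~Lackner, J.~Maly, and J.~Peters.
Proportionality in approval-based participatory budgeting. \emph{AAAI}, 2023.
\bibitem{bfjl} M.~Brill, R.~Freeman, S.~Janson, and M.~Lackner. Phragm\'en's
voting methods and justified representation. \emph{AAAI}, 2017.
\bibitem{bp23} M.~Brill and J.~Peters. Robust and verifiable proportionality
axioms for multiwinner voting. \emph{EC}, 2023.
\bibitem{consistent} Consistent and proportional approval-based multiwinner
rules. arXiv:2612.37812, 2026.
\bibitem{dv12} S.~Dobzinski and J.~Vondr\'ak. The computational complexity of
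truthfulness in combinatorial auctions. \emph{EC}, 2012.
\bibitem{dong26} C.~Dong. Jointly satisfying Pareto optimality and justified
representation is NP-hard in approval-based multiwinner voting.
arXiv:2609.08357, 2026.
\bibitem{dp26} C.~Dong and J.~Peters. An axiomatic analysis of proportionality
notions in approval-based multiwinner voting. arXiv:2605.04612, 2026.
\bibitem{fglss} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy.
Interactive proofs and the hardness of approximating cliques. \emph{J.\ ACM},
43(2), 1996.
\bibitem{flanigan} B.~Flanigan, J.~Maly, O.~Nardi, and F.~Schmidt. The
cost-sensitivity of participatory budgeting rules. arXiv:2612.28894, 2026.
\bibitem{ls23} M.~Lackner and P.~Skowron. \emph{Multi-Winner Voting with
Approval Preferences}. Springer, 2023.
\bibitem{los} M.~Los, Z.~Christoff, and D.~Grossi. Proportional budget
allocations: Towards a systematization. \emph{IJCAI}, 2022.
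\bibitem{monroe} B.~Monroe. Fully proportional representation. \emph{American
Political Science Review}, 89(4), 1995.
\bibitem{oh} Oh and Peters, 2026. Result on resignation monotonicity, as
reported in: Efficient and proportional approval ranking, arXiv:2612.35194.
\bibitem{pss} C.~Papadimitriou, M.~Schapira, and Y.~Singer. On the hardness of
being truthful. \emph{FOCS}, 2008.
\bibitem{peters18} D.~Peters. Proportionality and strategyproofness in
multiwinner elections. \emph{AAMAS}, 2018.
\bibitem{pps21} D.~Peters, G.~Pierczy\'nski, and P.~Skowron. Proportional
participatory budgeting with additive utilities. \emph{NeurIPS}, 2021.
\bibitem{ps20} D.~Peters and P.~Skowron. Proportionality and the limits of
welfarism. \emph{EC}, 2020.
\bibitem{sff} L.~S\'anchez-Fern\'andez and J.~Fisteus. Monotonicity axioms in
approval-based multi-winner voting rules. \emph{AAMAS}, 2019.
\bibitem{skowron26} P.~Skowron. Core up-to-one for participatory budgeting with
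additive utilities. arXiv:2609.15928, 2026.
\bibitem{tf19} N.~Talmon and P.~Faliszewski. A framework for approval-based
budgeting methods. \emph{AAAI}, 2019.
\bibitem{woodall} D.~Woodall. Monotonicity of single-seat preferential election
rules. \emph{Discrete Applied Mathematics}, 77(1), 1997.
\end{thebibliography}

\appendix

\section{Additional Material for Section~\ref{sec:possible}}

\subsection{Three Actions}

\begin{proof}[Proof of Proposition~\ref{prop:phragmen}]
The polynomial running time is standard. Suppose that the rule stops at time
$t$ with outcome $W$ because a due project $c$ does not fit. Each voter has
earned $t$, and $nt\ge\cost(W)+\cost(c)>B$. The supporters of each unfunded
project hold at most its cost. So $W$ is priceable with endowment $t$. If
instead the rule funds every approved project, any large enough endowment works.

Now let $p$ be funded, and apply one of the three actions for $p$. Until $p$ is
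bought, the action does not affect the cost of any other project or the money
held by its supporters. It can only lower the cost of $p$ or raise the money
held by the supporters of $p$. Hence the new run follows the old one until $p$
is due, and $p$ is due no later than before. The projects bought by then are
among those bought before $p$ in the old run, so $p$ fits in the budget.
\end{proof}

\subsection{All Four Actions}

\begin{lemma}\label{lem:actions}
Let $E'$ arise from $E$ by an action for $p$, and let $U\subseteq P$. If
$p\in U$, then the score of $U$ in $E'$ is at least its score in $E$. If
$p\notin U$, then it is at most its score in $E$.
\end{lemma}

\begin{proof}
Suppose that $p\in U$, and take a payment that attains $\val(U)$ in $E$.
\begin{description}
\item[Cost reduction.] If $\cost(p)$ falls by $\gamma$, we cut the payments to
$p$ by at most $\gamma$. The total credit falls by at most $\gamma$, and
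$\cost(U)$ falls by exactly $\gamma$.
\item[Added approval.] The payment remains valid, and content voters remain
content.
\item[Added singleton.] We multiply all amounts by $n/(n+1)$, which matches the
new endowment $B/(n+1)$. The new voter is content. Hence the total credit
becomes $(n\cdot\val(U)+B)/(n+1)$. This is at least $\val(U)$, because
$\val(U)\le B$.
\item[Rivalry reduction.] We cancel the payments of the voter whose ballot
changed. She is now content, so she has the largest possible credit.
\end{description}

Suppose that $p\notin U$. A cost reduction for $p$ does not affect the score of
$U$. For the other actions, take a payment that attains $\val(U)$ in $E'$. The
voter who was changed or added approves $p$, so she is not content. After an
added singleton or a rivalry reduction, she also pays nothing and has credit
zero. In all three cases the same amounts form a valid payment in $E$, where
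the endowment is at least as large. No voter of $E$ has a smaller credit there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refund}]
Let $W$ be the selected set and $b=B/n$. Fix a payment $x$ that attains
$\val(W)$.

\paragraph{A Complete Payment Exists.}
We claim that $b|A(Y)|\ge\cost(Y)$ for all $Y\subseteq W$. Given $Y$, cancel
all payments by voters in $A(Y)$. The result is a payment for $W\setminus Y$.
Each voter outside $A(Y)$ pays as before, and is content with $W\setminus Y$ if
she was content with $W$. Hence
\[
\score(W\setminus Y)\ \ge\ \score(W)-b|A(Y)|+\cost(Y),
\]
and the claim follows since $W$ has the highest score.

Payments for $W$ are flows in the following network. The source has an arc of
capacity $b$ to each voter. Each voter has an uncapacitated arc to each project
in $W$ that she approves. Each project has an arc to the sink, with capacity
equal to its cost. A finite cut that puts exactly the projects of $Y$ on the
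sink side has capacity at least $b|A(Y)|+\cost(W\setminus Y)\ge\cost(W)$. So
the maximum flow has value $\cost(W)$. In particular, $\cost(W)\le nb=B$.

Starting from $x$, augment along simple paths until the flow is maximum. Such a
path never returns to the source. We thus obtain a complete payment $x^*$ in
which each voter pays at least as much in total as in $x$.

\paragraph{Priceability and PJR+.}
Let $p\notin W$. No supporter of $p$ is content with $W$. Suppose that they
have at least $\cost(p)$ left under $x$, and let them pay $\cost(p)$ for $p$.
This raises the total credit by at least $\cost(p)$; a voter who becomes
content receives credit $b$, which is at least what she pays. So $W\cup\{p\}$
scores at least as much as $W$ and has more projects, a contradiction.

Hence the supporters of $p$ have less than $\cost(p)$ left under $x$, and
therefore also under $x^*$. This proves priceability. Moreover, each nonempty
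$S\subseteq A(p)$ has spent more than $b|S|-\cost(p)$, all of it on projects in
$W\cap\bigcup_{v\in S}A(v)$. This proves PJR+.

\paragraph{Monotonicity and Running Time.}
Let $p\in W$, and apply an action for $p$. Before the action, $W$ beat every
set without $p$, either by score or by tie-breaking. By
Lemma~\ref{lem:actions} it still does, because the tie-breaking order is
unchanged. So the new outcome contains $p$.

Finally, $\val(U)$ equals $b$ times the number of voters content with $U$, plus
the maximum flow from the other voters. So each of the $2^{|P|}$ scores can be
computed in polynomial time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:committee}]
Monotonicity follows from Lemma~\ref{lem:actions} as above. Let $W$ be the
selected set and $b=B/n$, and suppose that $c\notin W$ and $S\subseteq A(c)$
violate PJR+. Under a payment attaining $\val(W)$, the voters in $S$ are not
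content and have at least $1$ left. So $W^+=W\cup\{c\}$ satisfies
$\val(W^+)\ge\val(W)+1$.

Choose $Y\subseteq W^+$ to maximize $|Y|-b|A(Y)|$. The maximum is positive,
since $|W^+|=nb+1$. For $R\subseteq A(Y)$, let $Y_R$ consist of the projects in
$Y$ approved by someone in $R$. Removing $Y_R$ from $Y$ removes at least the
voters of $R$ from $A(Y)$, so maximality gives $b|R|\le|Y_R|$. By the max-flow
min-cut theorem, there is a payment for $Y$ in which each voter in $A(Y)$
spends all of $b$. As $b|A(Y)|<|Y|$, some $d\in Y$ receives an amount $\rho<1$.

Take a payment attaining $\val(W^+)$. Replace the payments of the voters in
$A(Y)$ by the ones just found, and then delete $d$ and the payments to it.
Voters outside $A(Y)$ pay only for projects outside $Y$, so this is a valid
payment, and their credits are unchanged. The credit of $A(Y)$ falls by at most
$\rho$. Hence $\val(W^+\setminus\{d\})\ge\val(W)+1-\rho>\val(W)$, which
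contradicts the choice of $W$.
\end{proof}

\section{Additional Material for Section~\ref{sec:limits}}

\subsection{Priceable Rules}

We write $\alpha(H)$ for the size of a largest independent set of a graph $H$.
We use the following consequence of the PCP theorem~\cite{fglss,almss}. For
every constant $C>1$, it is \np-hard to distinguish $\alpha(H)\le k$ from
$\alpha(H)\ge Ck$, given a graph $H$ and a positive integer $k$ not exceeding
its number of vertices. We take $C=289=17^2$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We prove both parts together. Let $f$ be priceable, and assume that a rivalry
reduction for a project lowers its funding probability by at most
$\delta=1/(10n)$. All instances below have the same number $n$ of voters.

\paragraph{Construction.}
Let $H_1=H$, and let $H_2$ be an edgeless graph on $17k$ new vertices. Denote
the vertex sets by $U_1$ and $U_2$, and fix a vertex $z\in U_2$. Set $k_1=k$
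and $k_2=17k$. For $h\in\{1,2\}$, write $\bar h=3-h$.

All projects cost $1$. Each vertex is a project. For each $h\in\{1,2\}$ there
is also a \emph{gadget}, consisting of projects $g_{h,j}$ and $y_{h,j}$ for
$j\in\{1,2,3\}$. The following pairs of projects are \emph{in conflict}:
\begin{itemize}
\item the endpoints of each edge of $H_1$;
\item each vertex of $U_1$ with each vertex of $U_2$;
\item $y_{h,j}$ with each vertex of $U_h$, and with $y_{h,j'}$ for $j'\ne j$;
\item $g_{h,j}$ with each vertex of $U_{\bar h}$, and with $y_{h,j'}$ for
$j'\ne j$.
\end{itemize}
Each gadget is set to a \emph{position} in $\{1,2,3\}$. The nine choices of
positions give nine instances, our \emph{queries}. They share the following
voters.
\begin{description}
\item[Conflict voters.] For each pair in conflict, $21k_2$ voters approve
exactly this pair.
\item[Switch voters.] For each $h$ and $j$ there are the following groups,
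whose ballots depend on the position of gadget $h$:
\begin{center}
\begin{tabular}{lccc}
\toprule
group & size & ballot in position $j$ & ballot in other positions\\
\midrule
$S_{u,j}$, for each $u\in U_h$ & $4$ & $\{u,g_{h,j}\}$ & $\{g_{h,j}\}$\\
$T_{h,j}$ & $7k_h$ & $\{g_{h,j},y_{h,j}\}$ & $\{y_{h,j}\}$\\
\bottomrule
\end{tabular}
\end{center}
\item[Private voters.] Let $q$ be $3$ plus the total number of conflict and
switch voters. We give each project enough voters who approve only this project
to obtain the following numbers of supporters:
\begin{center}
\begin{tabular}{ll}
\toprule
project & number of supporters\\
\midrule
each vertex & $q+2$\\
$y_{h,j}$ & $q-2$\\
$g_{h,j}$, if gadget $h$ is in position $j$ & $q-2$\\
$g_{h,j}$, otherwise & $q-2-7k_h$\\
\bottomrule
\end{tabular}
\end{center}
The same private voters work in all positions. Indeed, each vertex $u$ is
always approved by exactly one of $S_{u,1},S_{u,2},S_{u,3}$, and $y_{h,j}$ is
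always approved by $T_{h,j}$. The support of $g_{h,j}$ varies only by
$T_{h,j}$. By the choice of $q$, each project has at least one private voter.
\item[Padding voters.] Let $n_0$ be the number of voters so far. We add $n_0+q$
\emph{padding projects}, each with $q-1$ new voters who approve only this
project.
\end{description}
The budget is $B=n_0+q-1$. Then $n=n_0+(n_0+q)(q-1)=qB$, so $B/n=1/q$. The
queries can be built in polynomial time.

\paragraph{Consequences of Priceability.}
Below we modify some ballots of the queries. Every resulting instance has three
properties: the padding is unchanged, each project has at most $q+10k_2$
supporters, and each pair in conflict has at least $21k_2-4$ common supporters.

Let $W$ be a priceable outcome of such an instance, with endowment $b$. There
are $B+1$ padding projects, so one of them is unfunded, and its $q-1$
supporters have spent nothing. Therefore
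\[
\frac1q\le b\le\frac1{q-1}.
\]
Call a project \emph{dormant} if it has at most $q-2$ supporters. We obtain
three facts.
\begin{description}
\item[(F1)] A dormant project is not funded, because $(q-2)b<1$.
\item[(F2)] Two projects in conflict are not both funded. Together they have at
most $2(q+10k_2)-(21k_2-4)\le2q-3$ supporters, as $k_2\ge17$, and
$(2q-3)b<2$.
\item[(F3)] If at least $q+1$ supporters of a project $u$ approve nothing in
$W\setminus\{u\}$, then $u$ is funded. Otherwise they would have
$(q+1)b>1$ left.
\end{description}
These facts are all that we use about priceability. They also hold if $W$
satisfies JR and has a complete payment with endowment $1/q$.

\paragraph{Three Related Instances.}
Fix $h\in\{1,2\}$ and a position of gadget $\bar h$. Suppose that
\begin{equation}\label{eq:gap}
\alpha(H_h)\le k_h
\quad\text{and}\quad
H_{\bar h}\text{ has an independent set $K$ of size }17k_h .
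\end{equation}
We define instances $E_1,E_2,E_3$, where $E_j$ starts from the query with
gadget $h$ in position $j$. If $h=1$, then $K=U_2$, and $E_j$ is this query. If
$h=2$, we obtain $E_j$ by \emph{pruning} the query: for each
$u\in U_1\setminus K$, four conflict voters change their ballots from $\{u,z\}$
to $\{z\}$. We use the same voters for all $j$.

In both cases, the vertices of $U_{\bar h}\setminus K$ and all projects of
gadget $\bar h$ are dormant in $E_j$. They remain dormant throughout the
argument. From now on we write $g_j$, $y_j$, $T_j$ for $g_{h,j}$, $y_{h,j}$,
$T_{h,j}$. Let $\kappa(E)$ be the probability that $f(E)$ contains all of $K$,
and let $r=24k_h+4|U_h|$. We will prove that
\begin{equation}\label{eq:key}
\sum_{j=1}^3\big(1-\kappa(E_j)\big)\ \le\ 1+3r\delta .
\end{equation}

\paragraph{Step 1: Adding Rival Approvals.}
For each $x\in K$, fix one private voter of $x$, called its \emph{donor}. Let
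$E_j^+$ arise from $E_j$ as follows: $7k_h$ of the donors additionally approve
$g_1,g_2,g_3$, and the other $10k_h$ additionally approve $y_1,y_2,y_3$. We use
the same split for all $j$. In $E_j^+$, project $g_j$ has $q-2+7k_h$
supporters, each $y_{j'}$ has $q-2+10k_h$, and the two projects $g_{j'}$ with
$j'\ne j$ have $q-2$, so they are dormant.

Consider any instance obtained from $E_j^+$ by resetting some donors to their
original ballots, and any priceable outcome $W$ of it. Let
$D=U_h\cup\{g_1,g_2,g_3\}$. We claim that
\begin{equation}\label{eq:dichotomy}
W\cap D\ne\emptyset\ \Longrightarrow\ W\cap K=\emptyset,
\qquad
W\cap D=\emptyset\ \Longrightarrow\ K\subseteq W .
\end{equation}
The first implication is (F2). For the second, let $x\in K$, and consider the
$q+1$ supporters of $x$ other than its donor. Apart from $x$, they approve only
projects in $D$, neighbors of $x$ in $H_{\bar h}$, and projects of gadget
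$\bar h$. The neighbors lie outside $K$, so the last two kinds are dormant.
Thus $x\in W$ by (F1) and (F3).

By~\eqref{eq:dichotomy}, in each of these instances $\kappa$ equals the funding
probability of every single $x\in K$. Resetting the donor of $x$ is a rivalry
reduction for $x$. Resetting the $17k_h$ donors one at a time therefore gives
\begin{equation}\label{eq:step1}
\kappa(E_j)\ \ge\ \kappa(E_j^+)-17k_h\delta .
\end{equation}

\paragraph{Step 2: Either $K$ or $g_j$ Is Funded.}
Let $W$ be a priceable outcome of $E_j^+$ with $K\not\subseteq W$, and suppose
that $g_j\notin W$. By~\eqref{eq:dichotomy}, $W$ meets $D$. The other two
projects $g_{j'}$ are dormant, so $W$ contains a vertex of $U_h$. By (F2), $W$
then contains no vertex of $U_{\bar h}$ and none of $y_1,y_2,y_3$. Also by
(F2), $W\cap U_h$ is independent in $H_h$, so it has at most $k_h$ elements.

The only supporters of $g_j$ who approve a funded project are thus those in the
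groups $S_{u,j}$ with $u\in W\cap U_h$. There are at most $4k_h$ of them. This
leaves at least $q-2+3k_h\ge q+1$ supporters, so $g_j\in W$ by (F3), a
contradiction. Hence
\begin{equation}\label{eq:step2}
\pi_{E_j^+}(g_j)\ \ge\ 1-\kappa(E_j^+).
\end{equation}

\paragraph{Step 3: Rivalry Reductions for $g_j$.}
Let $E_j^*$ arise from $E_j^+$ by changing the ballots in every group
$S_{u,j}$, $u\in U_h$, to $\{g_j\}$. These are $4|U_h|$ rivalry reductions for
$g_j$. They make all of $U_h$ dormant.

Let $W$ be a priceable outcome of $E_j^*$ with $g_j\in W$. By (F2), $W$
contains no vertex of $K$ and no $y_{j'}$ with $j'\ne j$. By (F1), it contains
no vertex of $U_h$ and no $g_{j'}$ with $j'\ne j$. So the only supporters of
$y_j$ who approve a funded project other than $y_j$ are the $7k_h$ voters in
$T_j$. This leaves $q-2+3k_h\ge q+1$ supporters, so $y_j\in W$ by (F3). Hence
\begin{equation}\label{eq:step3}
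\pi_{E_j^*}(y_j)\ \ge\ \pi_{E_j^*}(g_j)\ \ge\ \pi_{E_j^+}(g_j)-4|U_h|\delta .
\end{equation}

\paragraph{Step 4: Rivalry Reductions for $y_j$.}
Finally, change the ballots in $T_j$ to $\{y_j\}$. These are $7k_h$ rivalry
reductions for $y_j$. Now every switch voter of gadget $h$ has the ballot from
the last column of the table of switch voters. These voters were the only
difference between $E_1^+$, $E_2^+$, and $E_3^+$. So we have reached \emph{the
same instance} $Z$ for all three values of $j$, and
\begin{equation}\label{eq:step4}
\pi_Z(y_j)\ \ge\ \pi_{E_j^*}(y_j)-7k_h\delta .
\end{equation}
Combining \eqref{eq:step1}--\eqref{eq:step4} gives
$1-\kappa(E_j)\le\pi_Z(y_j)+r\delta$. Projects $y_1,y_2,y_3$ are pairwise in
conflict, so $\sum_j\pi_Z(y_j)\le1$ by (F2). This proves~\eqref{eq:key}.

\paragraph{Reading Off the Answer.}
Let $\Sigma$ be the sum of the funding probabilities of $z$ over the nine
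queries. The number $r$ counts the donors, $T_j$, and the groups $S_{u,j}$ for
one value of $j$. These voters are distinct from each other and from the pruned
ones. So $r$ plus the number of pruned voters is at most $n$.

Suppose that $\alpha(H)\le k$. Then~\eqref{eq:gap} holds with $h=1$ and
$K=U_2$. The instances $E_j$ are queries, and $\pi_{E_j}(z)\ge\kappa(E_j)$. For
each position of gadget $2$, inequality~\eqref{eq:key} shows that the three
corresponding queries contribute at least $3-(1+3n\delta)=1.7$ to $\Sigma$.
Thus $\Sigma\ge5.1$.

Suppose that $\alpha(H)\ge289k=17k_2$. As $\alpha(H_2)=k_2$,
condition~\eqref{eq:gap} holds with $h=2$ and some $K\subseteq U_1$. Project
$z$ is in conflict with the vertices of $K$, so $\pi_{E_j}(z)\le1-\kappa(E_j)$.
Pruning consists of rivalry reductions for $z$. So the funding probability of
$z$ in the unpruned query exceeds $\pi_{E_j}(z)$ by at most $\delta$ per pruned
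voter. For each position of gadget $1$, inequality~\eqref{eq:key} shows that
the three corresponding queries contribute at most $1+3n\delta=1.3$. Thus
$\Sigma\le3.9$.

The set $K$ appears only in the analysis, and the queries do not depend on it.
If $f$ is deterministic, then $\alpha(H)\le k$ holds exactly when $z$ is funded
in a majority of the nine queries. This proves the first part. If $f$ is
randomized, a constant number of samples per query estimates $\Sigma$ to within
$0.5$ with probability at least $2/3$. Comparing the estimate with $4.5$ proves
the second part.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classification}]
Existence follows from Theorem~\ref{thm:refund}. If the subset omits rivalry
reduction, then Proposition~\ref{prop:phragmen} gives a polynomial-time rule.
Otherwise, such a rule implies $\p=\np$ by Theorem~\ref{thm:hard}. Conversely,
scores are computable in polynomial time, so \refund{} can be computed by
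binary search with an \np{} oracle. It therefore runs in polynomial time if
$\p=\np$.
\end{proof}

\subsection{Extended Justified Representation}

\begin{proof}[Proof of Theorem~\ref{thm:ejr}]
For $j\in\{1,2\}$, write $\bar j=3-j$. Instance $Z$ has the following projects
and groups of voters, for each $j$:
\begin{center}
\begin{tabular}{l|ccccc}
project & $a_j$ & $c_j$ & $d_j$ & $e_j$ & $p_j$\\
\midrule
cost & 26 & 14 & 11 & 10 & 5
\end{tabular}

\medskip
\begin{tabular}{l|cccccc}
group & $G_j$ & $L_j$ & $X_j$ & $\{u_j\}$ & $\{w_j\}$ & $S_j$\\
\midrule
size & 10 & 10 & 3 & 1 & 1 & 3\\
ballot & $a_j,c_j,d_j$ & $a_j,e_j$ & $p_j,c_j,a_{\bar j}$ & $p_j,c_j$ & $p_j,d_j$ & $p_j$
\end{tabular}
\end{center}
There are $56$ voters and $B=56$. Instance $E_j$ differs from $Z$ only in that
the voters in $S_j$ also approve $a_j$. In all three instances, every EJR
outcome satisfies the following for each $j$:
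\begin{enumerate}
\item[(a)] It contains $a_j$ or $e_j$. This is EJR for the group $L_j$ and
$T=\{e_j\}$.
\item[(b)] It contains $a_j$, $c_j$, or $d_j$. This is EJR for the group
$G_j\cup\{w_j\}$ and $T=\{d_j\}$, since $p_j$ costs less than $d_j$.
\end{enumerate}

\paragraph{Every EJR Outcome of $E_j$ Contains $p_j$.}
By symmetry, let $j=1$. The $26$ voters in $G_1\cup L_1\cup X_2\cup S_1$
approve $a_1$. Without $a_1$, the members of these four groups have utility at
most $25$, $10$, $19$, and $5$, respectively. So $a_1$ is funded, and $30$
units remain.

Suppose that $p_1$ is not funded. The five voters in $X_1\cup\{u_1,w_1\}$
approve $p_1$, so one of $c_1,d_1,a_2$ is funded. If $a_2$ is not, then
together with (a) and (b) for $j=2$ we need at least $11+10+11=32$ units, which
is too much. If $a_2$ is funded, then only $4$ units remain, so the outcome is
$\{a_1,a_2\}$. The five voters in $S_2\cup\{u_2,w_2\}$ then approve $p_2$ and
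get nothing, which violates EJR.

\paragraph{No EJR Outcome of $Z$ Contains Both $p_1$ and $p_2$.}
Funding both leaves $46$ units. Projects $a_1$ and $a_2$ together cost $52$. If
exactly one of them is funded, then (a) and (b) for the other index bring the
cost to at least $26+10+11=47$. So neither is funded, and (a) requires $e_1$
and $e_2$. For each $j$, the $14$ voters in $G_j\cup X_j\cup\{u_j\}$ approve
$c_j$, and without it each of them has utility at most $11$. So $c_1$ and $c_2$
are required as well. These four projects cost $48$, which is too much.

\paragraph{Conclusion.}
Instance $Z$ arises from $E_j$ by three rivalry reductions for $p_j$. A
rivalry-monotone rule that satisfies EJR must therefore fund both $p_1$ and
$p_2$ in $Z$ with probability $1$, which is impossible.
\end{proof}

\end{document}
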